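# At how many parameter values can one measurement attain the quantum information bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barndorff-Nielsen and Gill (2000) showed that the Fisher information of a fixed measurement can only exceptionally equal the quantum information at every value of a scalar parameter. For pure spin-half states the model has to follow a great circle. We ask at how many values equality can hold, exactly, for one joint measurement on $n$ copies.

Consider a compact, regular, analytic arc of pure states in finite dimension, without self-intersections and not real in any basis. We show that the largest number is asymptotic to $(\ell/\pi)\sqrt{(q-2)\,n\log n}$. Here $\ell$ is the length of the arc in the quantum information metric, and $q\ge3$ is an odd integer determined by the arc. For spin-half, $q=3$.

The values can moreover be prescribed. For large $n$, every set whose gaps exceed $\pi/\sqrt{(q-2)\,n\log n}$ by a fixed factor admits a measurement which is exactly optimal at all its points.

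## 1. Introduction

The Fisher information $i(\theta;M)$ of a measurement $M$ on a state $\rho(\theta)$ never exceeds Helstrom's (1967) quantum information $I(\theta)$. Braunstein and Caves (1994) showed that equality can be arranged at any one value of a scalar parameter $\theta$. Barndorff-Nielsen and Gill (2000) asked whether one measurement can give equality at all values, and found that for a pure spin-half model this happens only along a great circle. They then recovered the bound asymptotically, by measuring $n$ copies in two stages.

Both parts of that work have been extended. Toscano *et al* (2017) studied uniform attainability for pure states in higher dimension. Miyazaki and Matsumoto (2022) gave uniformly optimal measurements for all pure state models which are real in some basis. Adaptive procedures were developed by Gill and Massar (2000) and Fujiwara (2006), among others. Exact attainment of bounds with finitely many copies has been studied for a vector parameter at a single point; see Conlon *et al* (2022) and Li (2026).

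The present paper concerns the range between one parameter value and all of them, for which we know of no earlier quantitative result. Call a set $S$ *attainable with $n$ copies* if a single measurement $M$ on $\rho(\theta)^{\otimes n}$ satisfies
$$i(\theta;M)=nI(\theta)\qquad\text{for every }\theta\in S .$$
How large can $S$ be, and how closely can its points be prescribed?

We assume that $\rho=|\psi\rangle\langle\psi|$ is a pure state on $\mathbb C^d$, real-analytic in $\theta$ on a neighbourhood of a compact interval. On this interval $\rho$ is one-to-one and $I>0$. Attainability does not depend on the parametrization, so we use arc length: $I=1$ and $\theta\in[0,\ell]$. We choose the phase so that $\langle\psi|\dot\psi\rangle=0$.

Finally we assume that the matrices $\rho(\theta)$ are not all real in any orthonormal basis. Equivalently, $\Im\langle\psi(\sigma)|\psi(\tau)\rangle$ is not identically zero. There is then a unique integer $q$ such that
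$$\Im\langle\psi(\sigma)|\psi(\tau)\rangle=(\tau-\sigma)^q\kappa(\sigma,\tau),\tag{1}$$
with $\kappa$ analytic and $\kappa(\theta,\theta)\not\equiv0$. Antisymmetry makes $q$ odd, and our choice of phase makes $q\ge3$. Put
$$h_n=\frac{\pi}{\sqrt{(q-2)\,n\log n}}\,.$$

Our result is that *under these assumptions, for every $\delta>0$ and all sufficiently large $n$,*

**(A)** *no set with more than $(1+\delta)\ell/h_n$ points is attainable with $n$ copies;*

**(B)** *every set whose points are at least $(1+\delta)h_n$ apart is attainable with $n$ copies. The measurement can be taken to have finitely many outcomes, each of positive probability at every point of the set.*

Thus the largest size $N_n$ of an attainable set satisfies
$$N_n\sim\frac{\ell}{\pi}\sqrt{(q-2)\,n\log n}\,.\tag{2}$$
The spacing $h_n$ is of smaller order than the standard error $n^{-1/2}$. A measurement can therefore be exactly optimal on a grid which is finer than its own resolution.

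In Section 2 we express attainability through the vanishing of Wronskians. Section 3 proves (A) by counting zeros. In Section 4 we construct trigonometric polynomials whose Wronskians vanish at given points, with control of their size. That section builds on ideas from work on the Shapiro conjecture by Eremenko and Gabrielov (2002), Mukhin *et al* (2009), and Karp and Purbhoo (2023). Section 5 assembles the measurement and proves (B). In Section 6 we return to spin-half, and contrast the result with what happens for invertible states and for separate measurements.

## 2. Conditions for attainability at several parameter values

Write
$$\Lambda=\log n,\qquad Y=\sqrt{(q-2)\Lambda},\qquad \epsilon=n^{1-q/2}=e^{-Y^2/2}.$$
In Sections 2, 3 and 5 we use the parameter $t=\sqrt n\,\theta$ and the state vector $\Psi(t)=\psi(t/\sqrt n)^{\otimes n}$. Then $S\subset[0,\ell\sqrt n]$, the critical spacing becomes $\pi/Y$, and
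$$\langle\Psi|\Psi'\rangle=0,\qquad 4\|\Psi'\|^2=1.$$
The quantum information for $t$ is 1.

Positive constants $c,C$ depend only on the model and on $\delta$, and $n$ is always large. We write $F_1\preceq F_2$ for $F_1\le C\Lambda^CF_2$. A quantity is *negligible* if it is uniformly $O(n^{-b})$ for every $b$.

Let $M$ have operator density $m(x)$ with respect to a measure $\mu$, so that the outcome has density $p=\|m^{1/2}\Psi\|^2$. The Fisher information is the integral of $p'^2/p$ over $\{p>0\}$. By the Cauchy–Schwarz inequality, $p'^2/p\le4\|m^{1/2}\Psi'\|^2$, and the right side has integral 1. The bound is therefore attained at $t$ if and only if $m(x)^{1/2}\Psi'(t)$ is a real multiple of $m(x)^{1/2}\Psi(t)$ for almost all $x$. This is the pure state form of the conditions of Barndorff-Nielsen and Gill.

Let $a_x(t)$ denote the coordinates of $m(x)^{1/2}\Psi(t)$ in a fixed orthonormal basis. We absorb the coordinate index into $x$, and write $\sum_x$ for summation over this index together with integration against $\mu$. If $M$ attains the bound on a finite set $S$, then for almost all $x$
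$$\Im\bigl(\overline{a_x}\,a_x'\bigr)=0\quad\text{on }S.\tag{3}$$
For $a=u+\mathrm iv$ the left side is the Wronskian $uv'-vu'$.

We next give a sufficient condition. Let $S$ have $k$ points, and let $Ef$ be the list of the $2k$ values $f(t),f'(t)$, $t\in S$. Write the Gram matrix of the $2k$ vectors $E\Psi$ as $\mathsf R+\mathrm i\mathsf B$, with $\mathsf R$ and $\mathsf B$ real. The $k$ diagonal $2\times2$ blocks of $\mathsf B$ vanish.

For $u,v\in\mathbb R^{2k}$ put $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$. Call the pair *admissible* if the diagonal blocks of $u\wedge v$ vanish. We claim that *$S$ is attainable, by a measurement of the kind described in (B), if there are finitely many admissible pairs with*
$$\mathsf B=\sum_\alpha u_\alpha\wedge v_\alpha,\qquad \mathsf R-\sum_\alpha\bigl(u_\alpha u_\alpha^{\mathsf T}+v_\alpha v_\alpha^{\mathsf T}\bigr)\ \text{ positive definite}.\tag{4}$$

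First, let $\Delta$ be any real antisymmetric matrix with vanishing diagonal blocks. Using multiples of two coordinate vectors for each entry above the diagonal, we find admissible pairs with
$$\Delta=\sum u\wedge v,\qquad \sum(uu^{\mathsf T}+vv^{\mathsf T})\le 2k\max_{i,j}|\Delta_{ij}|\,\mathbf 1.\tag{5}$$

Now let $\mathcal C$ be the convex cone generated by the matrices
$$\bar aa^{\mathsf T}=uu^{\mathsf T}+vv^{\mathsf T}+\mathrm i\,u\wedge v,\qquad a=u+\mathrm iv,$$
with $(u,v)$ admissible. It contains all real positive semi-definite matrices. By (4) and (5), $\mathsf R+\mathrm i\mathsf B$ is an interior point of $\mathcal C$ in the space of self-adjoint matrices with real diagonal blocks.

Every admissible $a$ is a limit of admissible vectors whose $k$ value coordinates are all nonzero. Indeed, a zero value can be replaced by a small real multiple of the corresponding derivative coordinate, or by any small number if that vanishes too. A convex set contains the interior of its closure, so $\mathsf R+\mathrm i\mathsf B=\sum_x\bar a_xa_x^{\mathsf T}$ for finitely many such vectors $a_x$.

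Equality of Gram matrices gives an isometry $V$ from the span of $E\Psi$ which sends the $j$th vector to $(a_{x,j})_x$. Extend $V$ by zero, take $m(x)=V^*|x\rangle\langle x|V$, and add $\mathbf 1-V^*V$ to one of these operators. At each point of $S$ all outcomes have positive probability. Their amplitudes $a$ satisfy $a'/a\in\mathbb R$, so the Fisher information is $4\sum|a'|^2=1$. This proves the claim.

We shall also need the overlaps at complex parameter values. Let $\Omega_\varrho$ be the complex $\varrho$-neighbourhood of $[0,\ell\sqrt n]$, and put $\Omega=\Omega_{\Lambda^3}$. On $\Omega\times\Omega$ define the holomorphic functions
$$G(w,z)=\langle\Psi(\bar w)|\Psi(z)\rangle,\qquad B(w,z)=\frac{G(w,z)-G(z,w)}{2\mathrm i}.$$
Applying $E$ to both variables of $B$ gives $\mathsf B$.

Near the diagonal, $\langle\psi(\bar\sigma)|\psi(\tau)\rangle=1-(\tau-\sigma)^2/8+O(|\tau-\sigma|^3)$. By (1), interchanging $\sigma$ and $\tau$ multiplies this by $1+O(|\tau-\sigma|^q)$. Taking $n$th powers gives, for $|z-w|\le\Lambda^4$,
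$$G(w,z)=(1+o(1))\,e^{-(z-w)^2/8},\qquad |B(w,z)|\le C\epsilon\,|z-w|^q\,\bigl|e^{-(z-w)^2/8}\bigr|.\tag{6}$$
For $|z-w|>\Lambda^4$ we have
$$|G(w,z)|\le e^{-c|z-w|^2}.\tag{7}$$
As long as $|z-w|$ is below a small multiple of $\sqrt n$, this follows from the same expansion, because $|\Im(z-w)|\le2\Lambda^3$. Beyond that distance, injectivity keeps the modulus of the one-copy overlap bounded away from 1, while $|z-w|^2\le Cn$.

These estimates suggest the value of $h_n$. The Gaussian in (6) gives weight $e^{-2T^2}$ to frequency $T$, and the imaginary part to be accounted for has size $\epsilon$. Amplitudes of frequency up to $Y/2$ should thus be usable. Their Wronskians have frequency up to $Y$, which allows zeros at spacing $\pi/Y$. We now turn to the proofs.

## 3. Non-attainability on large sets

The proof of (A) has two ingredients. The first says that a small Wronskian forces a small contribution to (1). For holomorphic $a$ put $a^*(z)=\overline{a(\bar z)}$ and
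$$J_a=\frac{a^*a'-a^{*\prime}a}{2\mathrm i},\qquad K_a=\frac{a^*a^{(q)}-a^{*(q)}a}{2\mathrm i}.$$
*If $|a|\le1$ on $|z|\le4$, and $|J_a|\le2e^{-U}$ on $|z|\le1$ for some $U\ge0$, then*
$$|K_a(0)|\le C(1+U)^{3q}e^{-U}.\tag{8}$$

To see this, truncate the Taylor series of $a$ at degree $D=\lceil2U\rceil+1$. This changes $a$ by at most $2^{-D}\le e^{-U}$ on $|z|\le2$, and so changes $J_a$ and $K_a$ by $O(e^{-U})$ on the unit disc. It is therefore enough to prove $\max|K_a|\le CD^{3q}\max|J_a|$ on the unit disc, for a nonzero polynomial $a$ of degree at most $D$.

By Bernstein's inequality, the unit disc contains a disc of radius $1/(8D)$ on which $|K_a|$ is at least half its maximum. A comparison of areas shows that the concentric disc of radius $1/(16D)$ contains a point $z_0$ at distance at least $1/(32D^2)$ from every zero of $a$. Factorizing $a$ gives $\frac12\le|a(z)/a(z_0)|\le2$ for $|z-z_0|\le1/(64D^3)$. Since $(a^*/a)'=-2\mathrm iJ_a/a^2$, Leibniz's rule gives
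$$K_a=\sum_{j=1}^q\binom qj\,a\,a^{(q-j)}\,\bigl(J_a/a^2\bigr)^{(j-1)}.$$
Cauchy's estimates on the last disc bound this at $z_0$ by $CD^{3q}\max|J_a|$, as required.

The second ingredient says that many zeros make the Wronskian small. Suppose that $S$ is attainable and has $k\le n$ points. Fix $t\in[-\Lambda^2,\ell\sqrt n+\Lambda^2]$, and let $S_t$ be the part of $S$ within $\Lambda^2$ of $t$. On the rectangle $|\Re z-t|\le2\Lambda^2$, $|\Im z|\le Y$, consider
$$Z(z)=\prod_{s\in S_t}\tanh\frac{\pi(z-s)}{4Y}.$$
We use the identity
$$|\tanh(\alpha+\mathrm i\beta)|^2=\frac{\cosh2\alpha-\cos2\beta}{\cosh2\alpha+\cos2\beta}.$$
It shows that $|Z|=1$ on the horizontal sides, and that $|Z|\ge\tanh^n(\pi\Lambda^2/4Y)\ge\frac12$ on the vertical sides. For small $\beta$ it also gives $|\tanh(\alpha+\mathrm i\beta)|\le\tanh(|\alpha|+2|\beta|)$, because $1/\cos2\beta\le\cosh4\beta$. Hence $|Z(z)|\le e^{-U(t)}$ for $|z-t|\le1$, where
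$$U(t)=\sum_{s\in S_t}\log\coth\frac{\pi(|t-s|+3)}{4Y}.$$

Let $A_x$ be the supremum of $|a_x|$ within distance 1 of the rectangle, so that $|J_{a_x}|\le A_x^2$ on the rectangle. By (3), $J_{a_x}/Z$ is holomorphic there. The maximum principle gives
$$|J_{a_x}(z)|\le2A_x^2\,e^{-U(t)}\qquad(|z-t|\le1).$$
By (6), $\sum_x|a_x(z)|^2=G(\bar z,z)\le2e^{(\Im z)^2/2}$. Bounding $A_x^2$ by the area integral of $|a_x|^2$ within distance 2 of the rectangle, we obtain $\sum_xA_x^2\preceq e^{(Y+2)^2/2}$.

We now combine the two ingredients. With $\theta=t/\sqrt n$, equations (1) and (8) give
$$q!\,\epsilon\,|\kappa(\theta,\theta)|=\bigl|\Im\langle\Psi(t)|\Psi^{(q)}(t)\rangle\bigr|=\Bigl|\sum_xK_{a_x}(t)\Bigr|\preceq(1+U(t))^{3q}\,e^{-U(t)+(Y+2)^2/2}.$$
Taking logarithms, for any fixed $\delta'\in(0,1)$ and uniformly in $t$,
$$(1-\delta')\,U(t)\le(1+o(1))\,Y^2-\log|\kappa(\theta,\theta)|.\tag{9}$$

Integrate (9) over the range of $t$. Since $\int_0^\infty\log\coth s\,\mathrm ds=\pi^2/8$, the integral of $U$ is $(1-o(1))\pi Yk$. The function $\kappa(\theta,\theta)$ is analytic and not identically zero, so the last term of (9) contributes only $O(\sqrt n)$. Therefore
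$$(1-\delta')\,k\le(1+o(1))\,\ell\sqrt n\,Y/\pi=(1+o(1))\,\ell/h_n.$$
This bound is $o(n)$, and subsets of attainable sets are attainable, so the restriction $k\le n$ was harmless. Since $\delta'$ is arbitrary, (A) follows.

## 4. Trigonometric polynomials with prescribed Wronskian zeros

Let $\mathcal T_r$ be the space of real homogeneous polynomials of degree $r$ in $\cos s$ and $\sin s$. For functions, put $(u\wedge v)(s,t)=u(s)v(t)-v(s)u(t)$.

Let $r\ge2$, and divide $[-\pi/2,\pi/2)$ into $2r$ equal half-open cells. Choose nodes $-\pi/2<\zeta_1<\dots<\zeta_{2r}$, one in each cell, at mutual distances at least $\pi/(4r)$ modulo $\pi$. We show that *for every symmetric $F\in\mathcal T_{r-2}\otimes\mathcal T_{r-2}$ there are finitely many pairs $u_\alpha,v_\alpha\in\mathcal T_{r+1}$, with Wronskians vanishing at all nodes, such that*
$$\sin^3(t-s)\,F(s,t)=\sum_\alpha(u_\alpha\wedge v_\alpha)(s,t),\qquad\sum_\alpha\bigl(\|u_\alpha\|_\infty^2+\|v_\alpha\|_\infty^2\bigr)\le r^C\|F\|_\infty.\tag{10}$$
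Here $C$ is an absolute constant. We call the second sum the *cost* of the decomposition.

The pairs will be eigenvalues of commuting self-adjoint operators. This way of finding real polynomials with a given Wronskian is due to Mukhin *et al* (2009). Operators whose eigenvalues are the Plücker coordinates of the solutions were given by Karp and Purbhoo (2023); see also Alexandrov *et al* (2014). Relations (11) below are essentially a special case of theirs, and we prove them directly in the form needed.

Let $\Pi$ be the projector onto the singlets, that is, the $SU(2)$-invariant vectors in $(\mathbb C^2)^{\otimes2r}$. For real $s,t$ define
$$A(s,t)=\bigotimes_{j=1}^{2r}\begin{pmatrix}\sin(s-\zeta_j)&0\\0&\sin(t-\zeta_j)\end{pmatrix},\qquad Q(s,t)=\sin(t-s)\,\Pi A(s,t)\Pi .$$
We regard $Q(s,t)$ as a self-adjoint operator on the singlets. A singlet involves only basis vectors with $r$ spins up and $r$ down, so the expectations of $Q$ belong to $\mathcal T_{r+1}\otimes\mathcal T_{r+1}$. Flipping all spins shows that $Q(t,s)=-Q(s,t)$. Writing $Q_{ij}=Q(s_i,s_j)$, we claim that
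$$Q_{12}Q_{34}=Q_{34}Q_{12},\qquad Q_{12}Q_{34}-Q_{13}Q_{24}+Q_{14}Q_{23}=0.\tag{11}$$

Use $\sin(s-\zeta)=\cos s\cos\zeta\,(\tan s-\tan\zeta)$, and cancel the scalar factor common to all terms. It then suffices to prove (11) with every sine replaced by its argument. In that case $A(s_1,s_2)=\bigotimes_j(X-\zeta_j)$, where $X=\operatorname{diag}(s_1,s_2)$. Since $\Pi$ is the Haar average of $W^{\otimes2r}$ over $W\in SU(2)$,
$$\Pi A(s_1,s_2)\Pi A(s_3,s_4)\Pi=\int\Pi\bigotimes_j\bigl(\zeta_j^2-\zeta_j\Sigma+P\bigr)\,\Pi\;\mathrm dW .$$
Here $\Sigma=X+X'$, $P=XX'$ and $X'=W\operatorname{diag}(s_3,s_4)W^*$.

The integrand is a polynomial in $(\Sigma,P)$ which is invariant under simultaneous conjugation. Every such polynomial in two $2\times2$ matrices is a polynomial in
$$\operatorname{tr}\Sigma,\quad\operatorname{tr}P,\quad\det\Sigma,\quad\det P,\quad\operatorname{tr}\Sigma P.$$
This classical fact follows from the Cayley–Hamilton theorem and the generation of invariants by traces of products (Procesi 1976). Now
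$$\prod_{i=1}^4(\zeta-s_i)=\det(\zeta^2-\zeta\Sigma+P)=\zeta^4-\zeta^3\operatorname{tr}\Sigma+\zeta^2(\det\Sigma+\operatorname{tr}P)-\zeta(\operatorname{tr}\Sigma\operatorname{tr}P-\operatorname{tr}\Sigma P)+\det P .$$
So the integrand equals $\Phi(\operatorname{tr}P)$, where $\Phi$ is an operator-valued polynomial whose coefficients are symmetric in $s_1,\dots,s_4$.

Put $p_2=s_1s_2+s_3s_4$, $p_3=s_1s_3+s_2s_4$ and $p_4=s_1s_4+s_2s_3$. Then $\operatorname{tr}P=p_4+|W_{11}|^2(p_3-p_4)$, and $|W_{11}|^2$ is uniform on $[0,1]$. Also $p_3-p_4=(s_2-s_1)(s_4-s_3)$. This gives the first of the formulas
$$Q_{12}Q_{34}=\int_{p_4}^{p_3}\Phi,\qquad Q_{13}Q_{24}=\int_{p_4}^{p_2}\Phi,\qquad Q_{14}Q_{23}=\int_{p_3}^{p_2}\Phi,$$
and the others follow by permuting the $s_i$. Both relations in (11) are now immediate.

The operators $Q(s,t)$ therefore have a common orthonormal eigenbasis, with real eigenvalues $\beta_\alpha(s,t)$. Each eigenvalue satisfies $\partial_t\beta(s,t)|_{s=t}=\prod_j\sin(t-\zeta_j)$, and by (11)
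$$\beta(s,t)\beta(s_0,t_0)=\beta(s,s_0)\beta(t,t_0)-\beta(s,t_0)\beta(t,s_0).$$
Choose $s_0,t_0$ with $\beta(s_0,t_0)\ne0$. Then $\beta=u\wedge v$ for some $u,v\in\mathcal T_{r+1}$ whose Wronskian vanishes at all nodes.

We may take $u$ and $v$ orthogonal and of equal norm in $L^2$ of the uniform distribution. Then $\|u\|_\infty^2+\|v\|_\infty^2\le Cr\|\beta\|_2$. For a unit singlet $\chi$ there are probabilities $w_\alpha$ such that
$$\langle\chi|Q|\chi\rangle=\sum_\alpha w_\alpha\beta_\alpha,\qquad\sum_\alpha w_\alpha\beta_\alpha(s,t)^2=\|Q(s,t)\chi\|^2\le\|A(s,t)\chi\|^2 .$$
By the Cauchy–Schwarz inequality, $\langle\chi|Q|\chi\rangle$ has a decomposition of cost at most
$$Cr\,\sup_{s,t}\|A(s,t)\chi\|.\tag{12}$$

We apply this to products of two-spin singlets. A singlet on the spins $a,b$ contributes to $\langle\chi|A|\chi\rangle$ the factor
$$[ab]=\tfrac12\bigl\{\sin(s-\zeta_a)\sin(t-\zeta_b)+\sin(s-\zeta_b)\sin(t-\zeta_a)\bigr\}.$$
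Multiplying out gives
$$[ab][cd]-[ac][bd]=\tfrac14\sin(\zeta_d-\zeta_a)\sin(\zeta_b-\zeta_c)\sin^2(t-s).\tag{13}$$
For $1\le l\le r$ let $b_l=[2l-1,2l]$, and let $\mathcal I_l$ be the closed interval with ends $\zeta_{2l-1},\zeta_{2l}$. For $i<j$ put $F_{ij}=\prod_{l\ne i,j}b_l$.

We need one estimate for products. The function $\zeta\mapsto\log\max\{|\sin(s-\zeta)|,1/(2r)\}$ has mean $-\log2+O(1/r)$ and total variation $O(\log r)$ over a period. Choose an endpoint $\zeta_l'$ of each $\mathcal I_l$. These points lie one in each of $r$ equal intervals, so comparison of a sum with an integral gives
$$r^{-C}2^{-r}\le\prod_{l\ne i,j}\max\bigl\{|\sin(s-\zeta_l')|,\,1/(2r)\bigr\}\le r^C2^{-r}.\tag{14}$$

Pair the ends of $\mathcal I_l$ for every $l\ne i,j$, and pair the remaining four nodes in either of the two ways in (13). For both resulting singlets, (14) gives $\|A\chi\|\le r^C4^{-r}$. By (12), (13) and the separation of the nodes, $\sin^3(t-s)F_{ij}$ has a decomposition of cost at most $r^C4^{-r}$.

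It remains to expand $F$ in the $F_{ij}$, which we do by the interpolation scheme of Chung and Yao (1977). On $\mathcal I_i\times\mathcal I_j$, the function $b_i$ has constant and opposite signs on the two sides where $s$ is an endpoint. The same holds for $b_j$ on the other two sides. By the Poincaré–Miranda theorem they have a common zero $(s_{ij},t_{ij})$ in this rectangle. At that point every $F_{i'j'}$ other than $F_{ij}$ vanishes.

For $l\ne i,j$, the two terms of $b_l$ have the same sign at that point, and each of their sines has modulus at least $1/(2r)$. Thus (14) gives $|F_{ij}(s_{ij},t_{ij})|\ge r^{-C}4^{-r}$. In particular the $F_{ij}$ are linearly independent. Their number $\binom r2$ is the dimension of the symmetric part of $\mathcal T_{r-2}\otimes\mathcal T_{r-2}$, so
$$F=\sum_{i<j}\frac{F(s_{ij},t_{ij})}{F_{ij}(s_{ij},t_{ij})}\,F_{ij}.$$
The factors $4^{r}$ and $4^{-r}$ cancel, and (10) follows.

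## 5. Attainability on separated sets

Let the points of $S\subset[0,\ell\sqrt n]$ be at least $h=(1+\delta)\pi/Y$ apart, and put $T=\pi/(2h)$. Then $k\le n$, and
$$\epsilon\,e^{2T^2}=\epsilon^{\,1-(1+\delta)^{-2}}\tag{15}$$
is a negative power of $n$. We verify (4) in three steps: we bound $\mathsf R$ from below, decompose $B$ up to a negligible error, and then remove the error.

*A lower bound for $\mathsf R$.* For holomorphic $f$, with $y=\Im z$, put
$$\|f\|_{(\varrho)}^2=\frac1{4\pi}\int_{\Omega_\varrho}|f(z)|^2e^{-y^2/2}\,\mathrm d^2z,\qquad\|f\|=\|f\|_{(\Lambda^3)}.$$
We show that for all $\nu\in\mathbb R^{2k}$,
$$\nu^{\mathsf T}\mathsf R\nu\ge n^{-C}|\nu|^2,\qquad|\nu\cdot Ef|^2\le C\|f\|^2\,\nu^{\mathsf T}\mathsf R\nu .\tag{16}$$
The argument treats $G$ as an approximate reproducing kernel, a device familiar from the theory of Bergman kernels; see Berman *et al* (2008).

For $\Lambda<\varrho\le\Lambda^3$ let
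$$\xi=\frac1{4\pi}\int_{\Omega_\varrho}\overline{f(w)}\,\Psi(w)\,e^{-(\Im w)^2/2}\,\mathrm d^2w,$$
so that $\langle\xi|\Psi(z)\rangle$ is the corresponding integral of $f(w)G(\bar w,z)$. After multiplication by $e^{-(\Im w)^2/4-(\Im z)^2/4}$, the Gaussian kernel $e^{-(z-\bar w)^2/8}$ has modulus $e^{-|z-w|^2/8}$. By (6) and (7), $G(\bar w,z)$ with the same weight differs from it by at most $o(1)e^{-c|z-w|^2}$. Schur's test gives $\|\xi\|\le C\|f\|_{(\varrho)}$.

With $w=z+\zeta$ we have
$$-\tfrac18(z-\bar w)^2-\tfrac12(\Im w)^2=-\tfrac14|\zeta|^2+\tfrac18\zeta(\zeta+2z-2\bar z).$$
By the mean value property, the integral with the Gaussian kernel over $|\zeta|\le\Lambda$ equals $(1-e^{-\Lambda^2/4})f(z)$, provided $z\in\Omega_{\varrho-\Lambda}$. The rest of that integral, and the difference between the two kernels, are operators of norm $o(1)$ by Schur's test. Hence
$$\|f-\langle\xi|\Psi\rangle\|_{(\varrho-\Lambda)}\le\tfrac12\|f\|_{(\varrho)}.$$

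Start from $\varrho=\Lambda^3$ and apply this $\lfloor\Lambda^2/2\rfloor$ times, each time to the remainder. We obtain a vector $\xi$ with $\|\xi\|\le C\|f\|$ such that $Ef-E\langle\xi|\Psi\rangle$ has norm at most $\varepsilon_n\|f\|$, with $\varepsilon_n$ negligible. Since $\|\nu\cdot E\Psi\|^2=\nu^{\mathsf T}\mathsf R\nu$,
$$|\nu\cdot Ef|\le\|f\|\,\bigl\{C(\nu^{\mathsf T}\mathsf R\nu)^{1/2}+\varepsilon_n|\nu|\bigr\}.\tag{17}$$

Next, every $\nu$ equals $Ef$ for some $f$ with $\|f\|\le n^C|\nu|$. To see this, measure length in units of $h$. Translate to each point of $S$ the two functions $f_0(\zeta)=(\sin c_0\zeta/c_0\zeta)^4$ and $\zeta f_0(\zeta)$. Their values and derivatives are $(1,0)$ and $(0,1)$ at the origin, and $O(c_0^{-3}|\zeta|^{-3})$ for real $|\zeta|\ge1$. For a large absolute constant $c_0$, the interpolation matrix is thus within $\frac12$ of the identity. The functions have norm at most $n^C$, because $e^{4c_0|y|/h-y^2/4}\le n^C$.

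Using this $f$ in (17) gives the first inequality in (16). Substituting that inequality back into (17) gives the second.

*Decomposition of $B$.* Put $L=8\Lambda^2$ and
$$H(w,z)=\frac{B(w,z)\,e^{(z-w)^2/8}}{\sin^3(\pi(z-w)/L)}.$$
Call the integers $j$ within $\Lambda^2$ of $[0,\ell\sqrt n]$ *centres*. On the bidisc $|w-j|,|z-j|\le2\Lambda^2$ the function $H$ is symmetric, and real for real arguments. By (6) and $q\ge3$, it is holomorphic there with $|H|\preceq\epsilon$.

Expand $H$ in powers of $(w-j)/\Lambda^2$ and $(z-j)/\Lambda^2$. The coefficient of bidegree $(a,b)$ has modulus $\preceq\epsilon\,2^{-a-b}$. Let $H_j$ be the part with $a,b\le\Lambda^2$. Then $H-H_j$ is negligible when $|w-j|,|z-j|\le\Lambda^2$. By polarization we can write $H_j(w,z)=\sum_\beta\pm P_\beta(w)P_\beta(z)$, with real polynomials satisfying
$$|P_\beta(z)|\le d_\beta\max\{1,|z-j|/\Lambda^2\}^{\Lambda^2}\le d_\beta\,e^{|z-j|^2/2\Lambda^2},\qquad\sum_\beta d_\beta^2\preceq\epsilon .\tag{18}$$

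Introduce the windows $\varphi_j(z)=(\pi\Lambda^2/2)^{-1/4}e^{-(z-j)^2/\Lambda^2}$. Poisson summation shows that
$$e^{(z-w)^2/2\Lambda^2}\sum_{j\in\mathbb Z}\varphi_j(w)\varphi_j(z)\tag{19}$$
differs negligibly from 1 on $\Omega_1\times\Omega_1$.

Also periodize $\exp\{-(\frac18-\frac1{2\Lambda^2})z^2\}$ with period $L$, and let
$$\Gamma(z)=\sum_{\omega\in2\pi\mathbb Z/L,\ |\omega|\le\Lambda}g_\omega\cos\omega z$$
be the truncated Fourier series. Its coefficients satisfy $0<g_\omega\le e^{-2\omega^2}$. For $|\Im z|\le2$ the function $\Gamma$ is bounded, and it differs negligibly from that Gaussian if also $|z|\le L/4$.

It follows that on $\Omega_1\times\Omega_1$, up to a negligible error,
$$B(w,z)=\sum_{\text{centres }j}\varphi_j(w)\varphi_j(z)\,H_j(w,z)\,\sin^3\frac{\pi(z-w)}L\;\Gamma(z-w).\tag{20}$$
To check this, multiply $B$ by (19) and compare terms. The function $e^{(z-w)^2/2\Lambda^2}B$ is bounded, by (6) and (7), so the integers which are not centres contribute negligibly. For a centre within $\Lambda^2$ of both $w$ and $z$, the two terms differ negligibly. For any other centre both terms are negligible, by (18) and the decay of $\varphi_j$.

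For each $j$ and $\omega$ we apply (10) in the variable $\pi(z-j)/L$, with $F=\cos\omega(z-w)$. Let $r$ be the least even integer not below $2+L\max(T,|\omega|)/\pi$. Then $F\in\mathcal T_{r-2}\otimes\mathcal T_{r-2}$ and $r\preceq1$.

The cells have length $L/(2r)\le h$, so each contains at most one point of $S$. As nodes we take the points of $S$ within $\Lambda^2$ of $j$, together with the midpoints of all remaining cells. These satisfy the hypotheses of Section 4. The resulting trigonometric polynomials obey
$$|u(z)|\le\|u\|_\infty\,e^{T_\omega|y|},\qquad T_\omega=\max(T,|\omega|)+5\pi/L .$$

The right side of (20) is now a finite sum $\sum_\alpha f_\alpha\wedge\tilde f_\alpha$, whose pairs have the form
$$f=\sqrt{g_\omega}\,\varphi_jP_\beta\,u,\qquad\tilde f=\pm\sqrt{g_\omega}\,\varphi_jP_\beta\,v .$$
A common factor multiplies a Wronskian by its square. Hence the Wronskian of each pair vanishes at all points of $S$ within $\Lambda^2$ of its centre.

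By (18), $|\varphi_jP_\beta|\le d_\beta\exp\{-|z-j|^2/2\Lambda^2+2y^2/\Lambda^2\}$. Moreover
$$-\omega^2+T_\omega|y|-\frac{y^2}4+\frac{2y^2}{\Lambda^2}\le-\omega^2+\frac{T_\omega^2}{1-8/\Lambda^2}\le T^2+C .$$
There are $O(\Lambda^3)$ frequencies $\omega$. Writing $j_\alpha$ for the centre of the pair $\alpha$, we therefore have numbers $A_\alpha$ with
$$\bigl(|f_\alpha(z)|+|\tilde f_\alpha(z)|\bigr)e^{-y^2/4}\le A_\alpha\,e^{-|z-j_\alpha|^2/2\Lambda^2},\qquad\sum_{\alpha:\,j_\alpha=j}A_\alpha^2\preceq\epsilon\,e^{2T^2}.\tag{21}$$

For real numbers $\gamma_\alpha$, the Cauchy–Schwarz inequality and (21) give
$$\Bigl|\sum_\alpha\gamma_\alpha f_\alpha(z)\Bigr|^2e^{-y^2/2}\preceq\epsilon\,e^{2T^2}\sum_\alpha\gamma_\alpha^2\,e^{-|z-j_\alpha|^2/2\Lambda^2}.$$
Integrating, $\|\sum\gamma_\alpha f_\alpha\|^2\preceq\epsilon\,e^{2T^2}\sum\gamma_\alpha^2$. Take $\gamma_\alpha=\nu\cdot Ef_\alpha$ and apply (16) to $\sum\gamma_\alpha f_\alpha$. Do the same for the $\tilde f_\alpha$. In view of (15), the result is
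$$\sum_\alpha\bigl\{(\nu\cdot Ef_\alpha)^2+(\nu\cdot E\tilde f_\alpha)^2\bigr\}\le o(1)\,\nu^{\mathsf T}\mathsf R\nu ,\tag{22}$$
uniformly in $\nu$ and $S$.

*Removal of the error.* In $Ef_\alpha$ and $E\tilde f_\alpha$, set to zero the coordinates belonging to points farther than $\Lambda^2$ from $j_\alpha$. This produces admissible pairs $u_\alpha,v_\alpha\in\mathbb R^{2k}$. By (21) and Cauchy's estimates, the sum of the squares of all deleted coordinates is negligible, while the sum of the squares of all coordinates is at most $n^C$.

Together with (20), this shows that $\Delta=\mathsf B-\sum u_\alpha\wedge v_\alpha$ is negligible. Its diagonal blocks vanish, so we can decompose it by (5). We now have an exact decomposition of $\mathsf B$ into admissible pairs. By (22), the sum of $uu^{\mathsf T}+vv^{\mathsf T}$ over all of them is at most $o(1)\mathsf R$ plus a negligible multiple of the identity. By (16) this is at most $\frac12\mathsf R$ for large $n$, and $\mathsf R$ is positive definite. Thus (4) holds, and (B) is proved.

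## 6. Spin-half models, invertible states and separate measurements

For $d=2$ our assumptions imply $q=3$. Indeed, if $q>3$ then $\Im\langle\dot\psi|\ddot\psi\rangle=0$ by (1), and the real part vanishes because the speed is constant. Since $\psi$ and $2\dot\psi$ form an orthonormal basis, $\ddot\psi=-\psi/4$. The model is then a great circle, which is real in a suitable basis. Larger values of $q$ occur in higher dimension. For a model generated by a fixed Hamiltonian, $q$ is the order of the first nonzero odd central moment of the energy.

Consider the example of Barndorff-Nielsen and Gill, a spin of known colatitude $\eta\notin\{0,\pi/2,\pi\}$ and unknown longitude. This circle has length $2\pi\sin\eta$. Apply (A) to its two halves and (B) to an arc of nearly full length. We obtain
$$N_n\sim2\sin\eta\,\sqrt{n\log n}\,.$$

On one copy at most two longitudes are attainable. By the criterion of Barndorff-Nielsen and Gill, a spin direction used by the measurement must be orthogonal to $(\cos\eta\cos\phi,\cos\eta\sin\phi,-\sin\eta)$ at every such longitude $\phi$. For a given direction this equation has at most two solutions.

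Two further consequences hold under the assumptions of Section 1. Applying (A) to subarcs shows that attainable sets of size $(1-o(1))N_n$ are asymptotically uniform in arc length. In an arbitrary parametrization, their limiting density is proportional to $\sqrt{I(\theta)}$.

Also, let $n(k)$ be the least number of copies needed for $k$ equally spaced points spanning $[0,\ell]$. Repeating a measurement on several blocks preserves attainability, so (A) makes every $N_n$ finite, and $n(k)\to\infty$. Then (A) and (B) give
$$n(k)\sim\frac{\pi^2k^2}{2(q-2)\,\ell^2\log k}\,.$$

The growth in (2) disappears if the copies are measured one after another, even adaptively. The Fisher information is then a sum of $n$ expected conditional informations, each at most $I(\theta)$. Equality on $S$ forces the first measurement to attain the bound on $S$, so the attainable sets are those for one copy.

It also disappears for invertible states, by a familiar argument. Let $\lambda(\theta)$ be the symmetric logarithmic derivative. The equality conditions then say that the range of almost every $m(x)$ lies in an eigenspace of $\lambda(\theta)$. Hence $S$ is attainable exactly when the $\lambda(\theta)$, $\theta\in S$, commute. The commutators for $n$ copies are sums of one-copy commutators, so this condition does not depend on $n$.

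For the pure state models considered here, exact optimality thus has a sharp critical spacing, which depends on the shape of the curve only through $q$. We have not controlled the Fisher information between the prescribed points. Nor have we treated curves which are merely smooth, or mixed states of less than full rank.
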